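# Optimal sparse tensor product spaces for uniform approximation in spaces of dominating mixed smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse tensor product space is a sum of tensor products taken from $d\ge2$ chains of univariate subspaces. We minimize the error of best uniform approximation over all such spaces of dimension at most $m$. For the periodic Sobolev spaces $S^r_pH$ with $2\le p<\infty$ and $r>3d/2$, the optimal error of Smolyak's construction has the order $m^{-r}(\log m)^{(d-1)r+\lfloor d/2\rfloor/2}$. For $d\le3$ this is Belinsky's bound for the Kolmogorov widths. For $d\ge4$ no sparse tensor product spaces attain that bound, whatever their index sets. For the Hölder–Zygmund spaces $S^r_{\infty,\infty}B$ with $r>3d/2+1$, in contrast, suitable sparse tensor product spaces attain Belinsky's bound $m^{-r}(\log m)^{(d-1)r+d/2}$ in every dimension.

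*Key words:* Tensor products, dominating mixed smoothness, Smolyak's construction, sparse grids, Kolmogorov widths, Kashin subspaces, Riesz products, Gaussian chaos.

*MSC:* 41A25, 41A46, 41A63, 46B09, 46E35.

## 1 Introduction

This paper studies how much can be gained in hyperbolic cross approximation by an optimal choice of the univariate building blocks. Let $\tau^S_m(F)$ be the smallest worst-case error of best uniform approximation of the unit ball of $F$ from a space

$$\sum_{k_1+\dots+k_d\le n}V^1_{k_1}\otimes\dots\otimes V^d_{k_d}$$

of dimension at most $m$. Here $n$ and the chains $V^i_0\subset V^i_1\subset\dots$ are arbitrary. Our main result is the relation

$$\tau^S_m\big(S^r_pH(\mathbb T^d)\big)\asymp m^{-r}(\log m)^{(d-1)r+\frac12\lfloor\frac d2\rfloor}$$

for $d\ge2$, $2\le p<\infty$ and $r>3d/2$. We also consider arbitrary index sets in place of the simplex.

Sickel and Ullrich [15] identified the spaces $S^r_pH$ and $S^r_{p,p}B$, $p<\infty$, as tensor products of univariate spaces, with a corresponding result for $p=\infty$. They used this structure to carry spline approximation over to $d$ variables. It is natural to ask whether optimal subspaces can be carried over as well.

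For approximation of $S^r_pH$ in $L_p$, $1<p<\infty$, the classical hyperbolic cross is already optimal, see [4, Sect. 4.3]. In the uniform norm it is not. There the good subspaces, due to Belinsky, are chosen inside whole hyperbolic layers without regard to the tensor structure. We show that, for large smoothness, this structure can be kept for Sobolev spaces exactly when $d\le3$, and for Hölder–Zygmund spaces in every dimension.

The estimates from below adapt Temlyakov's Riesz products [17] to arbitrary univariate subspaces. The estimates from above use random subspaces in the tradition of Kashin [7]. Since one univariate subspace has to serve many dyadic blocks at once, we are led to a Gaussian chaos instead of a Gaussian process. The function spaces are defined in Appendix A, and the quoted tools are stated in Appendix B.

### Notation

We identify $\mathbb T$ with $[0,1)$. All functions are real-valued, $\|\cdot\|_p$ is the $L_p$-norm, and $\operatorname{dist}$ refers to $L_\infty$. Multi-indices carry a bar, and $|\bar k|_1=k_1+\dots+k_d$. Euclidean norms, including the Hilbert–Schmidt norms of matrices and tensors, are written $|\cdot|$. The letters $c,C$ denote positive constants which may depend on $d,p,r$ and may change at each occurrence. We write $a\asymp b$ if $ca\le b\le Ca$. In all estimates of widths $m\ge3$.

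## 2 Main results

We first introduce the widths under consideration. Then we treat Smolyak's construction, general index sets, and the Hölder–Zygmund spaces.

### 2.1 Sparse tensor product spaces

**Definition 2.1** For $i=1,\dots,d$ let $V^i_0\subset V^i_1\subset\dots$ be finite-dimensional subspaces of $L_\infty(\mathbb T)$, and let $\mathcal K\subset\mathbb N_0^d$ be finite. We call

$$\mathcal V=\sum_{\bar k\in\mathcal K}V^1_{k_1}\otimes\dots\otimes V^d_{k_d}$$

a *sparse tensor product space*. If $\mathcal K=\{\bar k:|\bar k|_1\le n\}$ for some $n$, we call $\mathcal V$ a *Smolyak space*, cf. [16]. For $F\hookrightarrow L_\infty(\mathbb T^d)$ the quantity

$$\inf_{\dim\mathcal V\le m}\ \sup_{\|f|F\|\le1}\operatorname{dist}(f,\mathcal V)$$

is denoted by $d_m(F)$, $\tau_m(F)$ or $\tau_m^S(F)$, according as $\mathcal V$ runs through all subspaces, all sparse tensor product spaces or all Smolyak spaces.

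Thus $d_m\le\tau_m\le\tau_m^S$, and $d_m$ is the Kolmogorov width. Step hyperbolic cross polynomials and the periodic versions of the sparse grid spline spaces of [15] form Smolyak spaces. Belinsky proved for $r>1/2$ that

$$d_m(S^r_pH)\le C\,m^{-r}(\log m)^{(d-1)r+\frac12},\qquad 2\le p<\infty,\tag{2.1}$$

$$d_m(S^r_{p,\infty}B)\le C\,m^{-r}(\log m)^{(d-1)r+\frac d2},\qquad 2\le p\le\infty,\tag{2.2}$$

see [18, Chapt. 11] and [4, Sect. 4.3]. The reverse estimates are tied to the small ball problem. We refer to Temlyakov [17] for $d=2$, and to the recent work of Bilyk, Neumayer and Ullrich [3] and of Malykhin and Temlyakov [12] for $d\ge3$. These results serve for comparison only and do not enter our proofs.

### 2.2 Smolyak's construction

**Theorem 2.2 (Optimal Smolyak spaces)** *Let $d\ge2$, $2\le p<\infty$ and $r>3d/2$. Then*

$$\tau^S_m\big(S^r_pH(\mathbb T^d)\big)\asymp m^{-r}(\log m)^{(d-1)r+\frac12\lfloor\frac d2\rfloor}.$$

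*The estimate from below holds for all $r>1/p$.*

**Remark** (i) Each pair of variables costs a factor $(\log m)^{1/2}$, and an unpaired variable costs nothing. In particular, Smolyak spaces attain (2.1) for $d=2$ and $d=3$.

(ii) Our univariate spaces are found by a probabilistic argument and depend on $m$. They consist of piecewise polynomials. As for Kolmogorov widths, the approximant need not depend linearly on $f$.

(iii) The condition $r>3d/2$ comes from the method. We do not know whether $r>1/2$ suffices.

### 2.3 General index sets

**Theorem 2.3 (An obstruction in four or more variables)** *Let $d\ge4$, $2\le p<\infty$ and $r>1/p$. Then*

$$\tau_m\big(S^r_pH(\mathbb T^d)\big)\ge c\,m^{-r}(\log m)^{(d-1)r+\frac12}(\log\log m)^{\frac12}.$$

Together the two theorems give the following.

**Corollary 2.4** *Let $d\ge2$, $2\le p<\infty$ and $r>3d/2$. The estimate (2.1) holds with $\tau_m$ in place of $d_m$ if and only if $d\le3$. For $d\ge4$ we have $\tau_m(S^r_pH)/d_m(S^r_pH)\to\infty$.*

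**Remark** For $d\ge4$ we do not determine the exact order of $\tau_m(S^r_pH)$. It lies between the bounds of Theorems 2.3 and 2.2.

### 2.4 Hölder–Zygmund spaces

**Theorem 2.5 (Belinsky's bound in every dimension)** *Let $d\ge2$, $2\le p\le\infty$ and $r>3d/2+1$. Then*

$$\tau_m\big(S^r_{p,\infty}B(\mathbb T^d)\big)\le C\,m^{-r}(\log m)^{(d-1)r+\frac d2}.$$

**Remark** (i) For $p=\infty$ the estimate for sparse grid splines in [15, Thm. 2.11(iv)] is $Cn^{d-1}2^{-rn}$, where $m\asymp2^nn^{d-1}$ on the torus. This order is sharp for trigonometric hyperbolic crosses and for Gelfand widths, see [20]. Theorem 2.5 replaces $n^{d-1}$ by $n^{d/2}$ within the class of sparse tensor product spaces.

(ii) The index set used here is a simplex with a thin random set of further indices added.

## 3 Proofs

For finite-dimensional $\mathcal V\subset L_\infty$ we have

$$\operatorname{dist}(f,\mathcal V)=\sup\{\langle f,\mu\rangle:\ \|\mu\|_1\le1,\ \mu\perp\mathcal V\}.\tag{3.1}$$

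### 3.1 Estimates from below

**Lemma 3.1** *Let $U_k\subset L_\infty(\mathbb T)$ be subspaces with $\dim U_k\le32^k$, $k\in\mathbb N_0$, and put $M_k=64\cdot32^k$. There are trigonometric polynomials $\varrho_k$ with frequencies in $2M_k<|\ell|<4M_k$ such that $\|\varrho_k\|_\infty\le1$, $\|\varrho_k\|_2\ge1/4$ and*

$$\prod_{k\in S}\varrho_k\ \perp\ U_{\max S-\lfloor(\operatorname{diam}S)/4\rfloor}$$

*for every finite nonempty $S\subset\mathbb N_0$.*

**Proof.** Suppose $\varrho_0,\dots,\varrho_{k-1}$ are chosen, and let $M=M_k$. With the Fejér kernel $K(x)=\sum_{|\ell|<M}(1-|\ell|/M)e^{2\pi i\ell x}$ we put

$$\varrho_k(x)=\cos(6\pi Mx)\,\frac1M\sum_{\nu=1}^Ma_\nu K(x-\nu/M),\qquad a\in[-1,1]^M.$$

Then $|\varrho_k|\le1$, and Parseval's identity gives $\|\varrho_k\|_2^2\ge|a|^2/(8M)$. The sets $S$ with $\max S=k$ impose at most

$$\sum_{e\ge0}2^e\,32^{k-\lfloor e/4\rfloor}=30\cdot32^k\le M/2$$

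homogeneous linear conditions on $a$. An extreme point of the corresponding section of the cube has at least $M/2$ coordinates equal to $\pm1$. We take such a point. $\square$

The product in the lemma has frequencies in $M_k\le|\ell|\le5M_k$, where $k=\max S$. It is therefore orthogonal to the constants and to all $\varrho_{k'}$ with $k'\ne k$.

**Proposition 3.2** *Let $2\le p<\infty$ and $r>1/p$. Then*

$$\tau_m\big(S^r_pH(\mathbb T^d)\big)\ge c\,m^{-r}(\log m)^{(d-1)r}\cdot\begin{cases}1&\text{if }d=1,\\(\log m)^{1/2}&\text{if }d=2,3,\\(\log m\,\log\log m)^{1/2}&\text{if }d\ge4.\end{cases}$$

This contains Theorem 2.3.

**Proof.** By monotonicity we may assume that $m$ is large.

*Step 1. Good indices.* Let $\mathcal V$ be a sparse tensor product space with $\dim\mathcal V\le m$. Choose bases $u^i_1,u^i_2,\dots$ adapted to the chains. Then $\mathcal V$ has the basis $u^1_{\nu_1}\otimes\dots\otimes u^d_{\nu_d}$, $\bar\nu\in\Lambda$, where $\Lambda\subset\mathbb N^d$ is downward closed. Let $U^i_k$ be the span of the $u^i_\nu$ with $\nu\le32^k$, and let $\varrho^i_k$ be given by Lemma 3.1. Put

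$$\mathcal L=\{\bar k:(32^{k_1},\dots,32^{k_d})\in\Lambda\}.$$

If $\bar k\notin\mathcal L$ and $v_i\perp U^i_{k_i}$ for all $i$, then $v_1\otimes\dots\otimes v_d\perp\mathcal V$. The boxes $\prod_i(32^{k_i}/2,32^{k_i}]$ are disjoint, so $\sum_{\bar k\in\mathcal L}32^{|\bar k|_1}\le2^dm$.

Let $\eta>0$ be a small constant and let $n$ be minimal with $m\le\eta\,32^nn^{d-1}$. An index $\bar k$ with $|\bar k|_1=n$ is called *bad* if there is $\bar k'\in\mathcal L$ with

$$\max_i|k_i-k_i'|\le2(|\bar k'|_1-n),\tag{3.2}$$

and *good* otherwise. The number of bad indices is at most

$$\sum_{e\ge0}(4e+1)^d\,2^dm\,32^{-n-e}\le C\eta\,n^{d-1}.$$

For $n_1\le n$ put $\omega_k=\varrho^1_k\otimes\varrho^2_{n_1-k}$ and $\omega_S=\prod_{k\in S}\omega_k$. If $S\ne\emptyset$ has diameter $e$, the two tensor factors of $\omega_S$ are orthogonal to $U^1_{k_1'}$ and $U^2_{k_2'}$, where

$$k_1'=\max S-\lfloor e/4\rfloor,\qquad k_2'=n_1-\min S-\lfloor e/4\rfloor.$$

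For every $k\in S$ we have

$$k_1'+k_2'\ge n_1+e/2,\qquad|k_1'-k|\le e,\qquad|k_2'-(n_1-k)|\le e.\tag{3.3}$$

Moreover $\omega_S$ has mean zero, and $\langle\omega_S,\omega_k\rangle=0$ unless $S=\{k\}$.

Write $\varrho_{\bar k}=\varrho^1_{k_1}\otimes\dots\otimes\varrho^d_{k_d}$. We shall construct a set $\mathcal S$ of good indices and a function $\mu\perp\mathcal V$ with

$$\|\mu\|_1\le2,\qquad\langle\varrho_{\bar k},\mu\rangle=\|\varrho_{\bar k}\|_2^2\quad\text{for }\bar k\in\mathcal S.\tag{3.4}$$

*Step 2. The case $d\le3$.* For $d=1$ take $\mathcal S=\{n\}$ and $\mu=\varrho^1_n$. For $d=3$ choose $n_1\ge n/2$, by averaging, such that $(k,n_1-k,n-n_1)$ is good for at least $n/4$ values of $k$. These indices form $\mathcal S$. With the product over these $k$ put

$$\mu=\Big(\prod_k(1+\omega_k)-1\Big)\otimes\varrho^3_{n-n_1}.$$

The product is nonnegative and has mean one, and (3.4) follows. By (3.2) and (3.3) every term of its expansion in $\mu$ is orthogonal to $\mathcal V$. For $d=2$ take $n_1=n$ and omit the third factor.

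*Step 3. The case $d\ge4$.* By averaging we find $n_1,n_2\ge n/4$ and $k_5,\dots,k_d$, with total sum $n$, such that at most $C\eta n^2$ of the indices

$$(k,n_1-k,l,n_2-l,k_5,\dots,k_d),\qquad1\le k,l\le n/4,$$

are bad. Join $k$ to $l$ if this index is good. As long as half of the vertices remain on each side, the remaining bipartite graph has density at least $1/2$.

By (B8) we can therefore extract vertex-disjoint complete bipartite graphs $S_b\times S_b'$ with $|S_b|=|S_b'|\asymp\log n$ which cover half of the vertices. Their edges form $\mathcal S$, so $|\mathcal S|\ge cn\log n$. Let $\omega_l'=\varrho^3_l\otimes\varrho^4_{n_2-l}$. With independent random signs $\sigma_b$ put

$$P=\prod_b\prod_{k\in S_b}(1+\sigma_b\omega_k),\qquad P'=\prod_b\prod_{l\in S_b'}(1+\sigma_b\omega_l'),$$

$$\mu=\big(\mathbb E(P\otimes P')-\mathbb EP\otimes\mathbb EP'\big)\otimes\varrho^5_{k_5}\otimes\dots\otimes\varrho^d_{k_d}.$$

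Again $\|\mu\|_1\le2$. The first factor of $\mu$ is the sum of those $\omega_S\otimes\omega'_{S'}$ for which $|S\cap S_b|$ and $|S'\cap S_b'|$ have equal parity for all $b$ and are odd for some $b$. This gives (3.4). Each such $S\times S'$ contains an edge. Hence (3.2) and (3.3), applied to both pairs of variables, show that $\mu\perp\mathcal V$.

*Step 4.* Let $f=\sum_{\bar k\in\mathcal S}\varrho_{\bar k}$. By (A.1) we have $\|f|S^r_pH\|\le C\,32^{rn}|\mathcal S|^{1/2}$, whereas $\langle f,\mu\rangle\ge c|\mathcal S|$. By (3.1) the worst-case error is at least $c\,32^{-rn}|\mathcal S|^{1/2}$. Since $32^n\asymp m(\log m)^{1-d}$, the claim follows. $\square$

**Proof of Theorem 2.2, estimate from below.** Divide the variables into $D=\lceil d/2\rceil$ groups, of which $\lfloor d/2\rfloor$ are pairs. Let $\mathcal V$ be a Smolyak space of level $n$ with $\dim\mathcal V\le m$. Let $\mathcal U^a_\ell$ be the Smolyak space of level $\ell$ formed from the chains of group $a$, and put $\mathcal U^a_{-1}=\{0\}$. Then

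$$\mathcal V=\sum_{|\bar\ell|_1\le n}\mathcal U^1_{\ell_1}\otimes\dots\otimes\mathcal U^D_{\ell_D}.$$

Let $\ell_a(\nu)$ be the least $\ell\le n$ with $\dim\mathcal U^a_\ell\ge\nu$, or $n+1$ if there is none. The set $\Lambda=\{\bar\nu\in\mathbb N^D:\sum_a\ell_a(\nu_a)\le n\}$ is downward closed and has $\dim\mathcal V$ elements.

Choose $N$ minimal with $2^NN^{D-1}\ge C_0m$, where $C_0$ is large. Counting dyadic boxes, we find $\bar q$ with $|\bar q|_1=N$, $\min_aq_a\ge N/(2D)$ and $(2^{q_1},\dots,2^{q_D})\notin\Lambda$. Put $\ell_a=\ell_a(2^{q_a})$. Then $\sum_a\ell_a>n$ and $\dim\mathcal U^a_{\ell_a-1}<2^{q_a}$.

Proposition 3.2 and (3.1) yield functions $f_a$ of Sobolev norm at most one and $\mu_a\perp\mathcal U^a_{\ell_a-1}$ with $\|\mu_a\|_1\le1$. They satisfy $\langle f_a,\mu_a\rangle\ge c2^{-rq_a}N^{r+1/2}$ for a pair, and $\langle f_a,\mu_a\rangle\ge c2^{-rq_a}$ for a single variable. Now $\bigotimes_a\mu_a\perp\mathcal V$, and the Sobolev norm is a cross-norm. So the worst-case error is at least

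$$c\,2^{-rN}N^{\lfloor d/2\rfloor(r+1/2)}\asymp m^{-r}(\log m)^{(D-1+\lfloor d/2\rfloor)r+\frac12\lfloor d/2\rfloor}.$$

It remains to note that $D+\lfloor d/2\rfloor=d$. $\square$

### 3.2 Moments of tensor products of random vectors

From now on $d\ge2$. This subsection produces the exponent $\lfloor d/2\rfloor$ in the estimate from above. All vectors lie in finite-dimensional Euclidean spaces, and no constant depends on their dimensions. Tensor factors are rearranged without comment.

We call a random vector $w$ *subgaussian* if

$$\mathbb Ee^{|\langle v,w\rangle|}\le2e^{|v|^2/2}\qquad\text{for all }v.$$

This property survives conditional expectation and multiplication by an indicator. It implies $\mathbb E\langle v,w\rangle^2\le C|v|^2$. The Cauchy–Schwarz inequality, applied to each coordinate of $Y$, gives

$$|\mathbb E(Y\otimes\eta)|^2\le\mathbb E|Y|^2\,\sup_{|v|=1}\mathbb E\langle v,\eta\rangle^2.\tag{3.5}$$

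The next lemma replaces one factor by a short vector, at the price of terms in which several factors are merged. Expansions of this kind underlie Latała's moment estimates [10]. The smoothing by Gaussian noise is related to Aden-Ali's proof of those estimates [1].

**Lemma 3.3** *Let $R\ge1$ and $0\le k\le d$. Let $\xi,\eta,u_1,\dots,u_k$ be random vectors, with $\xi$ subgaussian and $|u_b|\le1$. Suppose that for all Borel maps $F$ and all $v$*

$$\mathbb Ee^{\langle F(\eta),\xi\rangle-|F(\eta)|^2/2}\le2e^{R^2/8},\qquad\mathbb E\langle v,\eta\rangle^2\le e^{R^2/32}|v|^2.\tag{3.6}$$

*Then*

$$\mathbb E\Big(\xi\otimes\bigotimes_bu_b\otimes\eta\Big)=\sum_{S\subset\{1,\dots,k\}}\mathbb E\Big(w_S\otimes\bigotimes_{b\notin S}u_b\otimes\eta\Big)+T_0.$$

*Here $w_S$ is a random vector in the tensor product of the spaces of $\xi$ and of the $u_b$, $b\in S$. We have $|w_S|\le CR^{1-|S|}$ and $|T_0|\le Ce^{-R^2/32}$. The vector $w_\emptyset$ is subgaussian and $|w_\emptyset|\le R$.*

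For the scalar $\eta=1$ the conditions (3.6) hold automatically.

**Proof.** Let $z=(z_1,\dots,z_k)$ be standard Gaussian and independent of everything else, and let $\sigma=\sqrt{8d}/R$. Then $u=(u_1,\dots,u_k)$ satisfies $|u/\sigma|^2\le R^2/8$. Put

$$a=\mathbb E(\xi\mid u+\sigma z,\eta)=F(u/\sigma+z,\eta).$$

Conditional Jensen's inequality, a shift of $z$ and the Cauchy–Schwarz inequality give

$$\begin{aligned}\mathbb Ee^{|a|^2/4}&\le\mathbb Ee^{\frac12(\langle a,\xi\rangle-|a|^2/2)}\\&=\mathbb E\Big(e^{\frac12(\langle F(z,\eta),\xi\rangle-|F(z,\eta)|^2/2)}\,e^{\langle u/\sigma,z\rangle-|u/\sigma|^2/2}\Big)\le\sqrt2\,e^{R^2/8}.\end{aligned}$$

Since $x\le Ce^{x/4-7R^2/32}$ for $x\ge R^2$, it follows that $\mathbb E(|a|^21_{|a|>R})\le Ce^{-3R^2/32}$.

The tensor in the lemma does not change if we first replace $u_b$ by $u_b+\sigma z_b$ and then $\xi$ by $a$. Expand the product and define

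$$w_S=\sigma^{|S|}\,\mathbb E_z\Big(a1_{|a|\le R}\otimes\bigotimes_{b\in S}z_b\Big).$$

By (3.5), applied to $\mathbb E_z$, we have $|w_S|\le\sigma^{|S|}R$. The vector $w_\emptyset$ arises from $\xi$ by operations which preserve subgaussianity.

In the same way the contribution of $a1_{|a|>R}$ has the form $\mathbb E(Y\otimes\eta)$ with $\mathbb E|Y|^2\le Ce^{-3R^2/32}$. Now (3.5) and (3.6) bound $T_0$. $\square$

Let $H_1,\dots,H_d$ be Euclidean spaces and $R\ge1$. We denote by $\mathcal T(R)$ the set of all tensors $\mathbb E(\xi^1_J\otimes\dots\otimes\xi^d_J)$ with the following properties:

- $J$ is a random index with at most $e^{R^2/32}$ values;
- for each fixed value $\iota$, the vectors $\xi^i_\iota\in H_i$, $i=1,\dots,d$, are independent and centred Gaussian, with covariance at most the identity;
- each of the selected vectors $\xi^i_J$ is subgaussian.

The index $J$ may depend on all the $\xi^i_\iota$.

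Further, let $\mathcal C(R)$ be the convex hull of all products $\bigotimes_{B\in\mathcal P}w_B$ with $w_B\in\bigotimes_{i\in B}H_i$ and $|w_B|\le R$. Here $\mathcal P$ runs through the partitions of $\{1,\dots,d\}$ which have a block with at least two elements.

**Proposition 3.4** *Let $T\in\mathcal T(R)$. Then* (i) $|T|\le CR^{\lfloor d/2\rfloor}$ *and* (ii) $T\in C\cdot\mathcal C(R)$.

**Proof.** *Step 1. Expansion.* We claim that $T$ is a linear combination, of bounded length and with bounded coefficients, of tensors

$$\mathbb E\bigotimes_{B\in\mathcal P}w_B,\qquad|w_B|\le R,\qquad w_B\text{ subgaussian if }|B|=1,\tag{3.7}$$

where $\mathcal P$ is an arbitrary partition.

Apply Lemma 3.3 successively for $i=1,\dots,d$ with $\xi=\xi^i_J$ and $\eta=\xi^{i+1}_J\otimes\dots\otimes\xi^d_J$. The $u_b$ are the vectors $w_B/R$ already formed from the first $i-1$ factors. To verify (3.6), bound each expectation by the sum over all values $\iota$ of $J$ and use independence for fixed $\iota$.

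Each new block has norm at most $CR$, and at most $R$ if it is a singleton. The remainders have norm at most $CR^de^{-R^2/32}\le C$. They are therefore bounded multiples of tensors (3.7) with a single block. This proves the claim.

*Step 2. Halving.* Let $R\ge2$ and $|V|\le1$, and let $w_1,\dots,w_k$, $k\le d$, be subgaussian with $|w_i|\le R$. Apply Lemma 3.3 with $R/2$ in place of $R$, with $\eta=1$ and $\xi=w_1$, and with $V,w_2/R,\dots,w_k/R$ as the $u_b$. In the term with $S=\emptyset$ treat $w_2$ in the same way, and so on.

We obtain subgaussian vectors $w_i'$ with $|w_i'|\le R/2$ such that

$$\mathbb E\Big(V\otimes\bigotimes_iw_i\Big)-\mathbb E\Big(V\otimes\bigotimes_iw_i'\Big)$$

is a sum of boundedly many expectations of two types:

- (a) $V$ and at least one other factor are merged into a vector of norm at most $C$;
- (b) at least two factors other than $V$ are merged into a vector of norm at most $CR$.

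The remaining factors other than $V$ are subgaussian of norm at most $R$. The remainders of Lemma 3.3 count as type (a).

*Step 3. Proof of (i).* Let $\beta_k(R)$ be the supremum of $|\mathbb E(V\otimes w_1\otimes\dots\otimes w_k)|$ over all spaces, all $|V|\le1$ and all subgaussian $w_i$ with $|w_i|\le R$. Clearly $\beta_k(R)\le R^k$, and $\beta_1(R)\le C$ by (3.5). For $k\ge2$ and $R\ge2$, Step 2 gives

$$\beta_k(R)\le\beta_k(R/2)+C\max_{l\le k-1}\beta_l(R)+CR\max_{l\le k-2}\beta_l(R).$$

By induction on $k$ the last two terms are at most $CR^{\lfloor k/2\rfloor}$. Summing a geometric series we get $\beta_k(R)\le CR^{\lfloor k/2\rfloor}$.

If the partition in (3.7) has $k$ singletons and $k'$ other blocks, we combine the latter into $R^{k'}V$. The norm of (3.7) is then at most $CR^{k'+\lfloor k/2\rfloor}\le CR^{\lfloor d/2\rfloor}$.

*Step 4. Proof of (ii).* A tensor (3.7) belongs to $\mathcal C(R)$ unless all its blocks are singletons. In that case apply Step 2 repeatedly, without the factor $V$, until all norms are below $2$. The step from $R'$ to $R'/2$ produces an element of $C\cdot\mathcal C(R')\subset C(R'/R)\cdot\mathcal C(R)$. These contributions are summable, and the last tensor has bounded norm. $\square$

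Part (ii) is needed only for Theorem 2.5, through the following lemma. Suppose that each $H_i$ is the orthogonal sum of $t$ subspaces $H_{i,j}$, indexed by consecutive integers $j$. Write $T_{\bar j}$ for the corresponding components of a tensor $T$.

**Lemma 3.5** *Let $R=C_1\sqrt t$ with a constant $C_1\ge1$, and let $0<\delta\le1$. Let $\mathcal J$ be a set of indices on which $|\bar j|_1$ is constant. There is $\mathcal R\subset\mathcal J$ with $|\mathcal R|\le\delta|\mathcal J|$ such that*

$$\sum_{\bar j\in\mathcal J}|T_{\bar j}|\le C\delta^{-1}t^{d/2}$$

*for all $T\in\mathcal C(R)$ with $T_{\bar j}=0$ on $\mathcal R$.*

**Proof.** *Step 1.* First let all $H_{i,j}$ be one-dimensional, and write $\mathcal C_0$ for $\mathcal C(R)$ in this case. Include each $\bar j$ in $\mathcal R$ independently with probability $\delta/4$. Symmetrization and (B5) give

$$\mathbb E\sup_{y\in\mathcal C_0}\sum_{\bar j\in\mathcal J}\Big(\frac\delta4-1_{\mathcal R}(\bar j)\Big)|y_{\bar j}|\le C\,\mathbb E\sup_{y\in\mathcal C_0}\sum_{\bar j\in\mathcal J}g_{\bar j}y_{\bar j},\tag{3.8}$$

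where the $g_{\bar j}$ are independent standard Gaussian variables.

Fix a partition $\mathcal P$, a block $B_0$ with $|B_0|\ge2$, and unit vectors $w_B$ for $B\ne B_0$. The supremum of $\sum_{\mathcal J}g_{\bar j}(\bigotimes_Bw_B)_{\bar j}$ over unit vectors $w_{B_0}$ is a $1$-Lipschitz function of $g$. Its second moment is at most $t^{|B_0|-1}$, because at most that many $\bar j\in\mathcal J$ have prescribed coordinates outside $B_0$.

Using (B3) and $1/2$-nets for the other $w_B$, we find that the expected supremum over all unit vectors is at most

$$C\Big(t^{(|B_0|-1)/2}+\sum_{B\ne B_0}t^{|B|/2}\Big)\le Ct^{(d-|\mathcal P|)/2}.$$

Here we used $d-|\mathcal P|=\sum_B(|B|-1)$. After multiplication by $R^{|\mathcal P|}$ we see that (3.8) is at most $Ct^{d/2}$. Markov's inequality yields a suitable set $\mathcal R$.

*Step 2.* The same set works in general. Let $g_{i,j}\in H_{i,j}$ be independent standard Gaussian vectors and put $y_{\bar j}=\langle T_{\bar j},\bigotimes_ig_{i,j_i}\rangle$. Then $y$ vanishes on $\mathcal R$, and $|T_{\bar j}|\le C\,\mathbb E|y_{\bar j}|$ by (B4).

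If $T=\bigotimes_Bw_B$, then $y=\bigotimes_By_B$ with independent $y_B$ satisfying $\mathbb E|y_B|^2=|w_B|^2$. By convexity, for every $T\in\mathcal C(R)$ the Minkowski functional of $\mathcal C_0$ at $y$ has expectation at most one. Apply Step 1 to $y$ and take expectations. $\square$

### 3.3 From Gaussian operators to subspaces

The next lemma is a matrix version of the low $M^*$-estimate, cf. [13]. It gives subspaces, independent of $f$, modulo which every $f$ is almost as small as its image under Gaussian operators. The decoupling step is familiar from work on the restricted isometry property, see [9].

**Lemma 3.6** *Let $\Phi$ be a seminorm on a finite sum $\bigoplus_k\mathbb R^{N_k\times\nu_k}$ and let $0<\delta\le1/2$. Suppose that $\sum_k\nu_k^2\le c_0\delta^2N$, where $N=\min_kN_k$ and $c_0$ is a small absolute constant. Then there are subspaces $E_k\subset\mathbb R^{N_k}$ with $\dim E_k\le\delta N_k$ such that for all $f=(f_k)_k$*

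$$\min\{\Phi(f-g):\text{ the columns of }g_k\text{ lie in }E_k\}\le C\delta^{-1}\,\mathbb E\,\Phi\big((G_kf_k)_k\big).$$

*Here the $G_k$ are independent $N_k\times N_k$ matrices with independent centred Gaussian entries of variance $1/N_k$.*

**Proof.** *Step 1. Duality.* Let $m_k=\lfloor\delta N_k\rfloor\ge\delta N_k/2$. Let $A_k$ be independent standard Gaussian $m_k\times N_k$ matrices, and let $E_k$ be the row space of $A_k$. Denote by $\mathcal B$ the compact set of all $Y$ with $\langle Y,\cdot\rangle\le\Phi$.

On tuples $S=(S_k)_k$ of symmetric $\nu_k\times\nu_k$ matrices consider the seminorms

$$w(S)=\mathbb E\sup_{Y\in\mathcal B}\sum_kN_k^{-1/2}\langle\Gamma_k,Y_kS_k\rangle,$$

$$\Psi(S)=\sup\Big\{\sum_k\|Y_kS_k\|_{\rm tr}:\ Y\in\mathcal B,\ A_kY_k=0\text{ for all }k\Big\}.$$

Here the $\Gamma_k$ are independent standard Gaussian matrices and $\|\cdot\|_{\rm tr}$ is the trace norm.

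For $S_k=(f_k^*f_k)^{1/2}$ we have $w(S)=\mathbb E\Phi((G_kf_k)_k)$. By the Hahn–Banach theorem and the polar decomposition of $f_k$, the minimum in the lemma is at most $\Psi(S)$. So it suffices to find $A=(A_k)_k$ with $\Psi\le2Kw$, where $K=C_2/\delta$ and $C_2$ is a large absolute constant.

The seminorm $\Psi$ vanishes on the kernel of $w$. It is therefore enough to have $\Psi\le K$ on a $1/2$-net of $\{w=1\}$. Such a net exists with at most $5^{\sum\nu_k^2}$ elements.

*Step 2. One point of the net.* Fix $S$ with $w(S)=1$. Let $\mathcal M$ be the set of all $P=K^{-1}(Y_kS_k)_k$ with $Y\in\mathcal B$ and $|P|\le1$. Put $\Sigma_k=(P_kP_k^*)^{1/2}$ and

$$D(A)=\sup_{P\in\mathcal M}\sum_k\operatorname{tr}\big((I-m_k^{-1}A_k^*A_k)\Sigma_k\big)\ge0.$$

If $\Psi(S)>K$, scaling gives $P\in\mathcal M$ with $\sum_k\operatorname{tr}\Sigma_k=1$ and $A_k\Sigma_k=0$ for all $k$. In that case $D(A)\ge1$.

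Let $A'$ be an independent copy of $A$ and put $A^\pm=(A'\pm A)/\sqrt2$. These are again independent and standard Gaussian. Since $I=m_k^{-1}\mathbb E(A_k'^*A_k')$, Jensen's inequality yields

$$\mathbb ED\le2\,\mathbb E\sup_{P\in\mathcal M}\sum_km_k^{-1}\langle A_k^+,A_k^-\Sigma_k\rangle.$$

For fixed $A^-$ this is a Gaussian process. By (B6) its increments are dominated by those of

$$C\delta^{-1}\max_k\frac{\|A_k^-\|}{\sqrt{N_k}}\ \sum_kN_k^{-1/2}\langle\Gamma_k,P_k\rangle.$$

There are at most $N$ indices $k$, so the maximum has bounded expectation by (B3). Thus (B2) gives $\mathbb ED\le C/(\delta K)\le1/8$.

*Step 3. Concentration.* By (B3) the event $\Omega=\{\|A_k\|\le3\sqrt{N_k}\text{ for all }k\}$ has probability at least $3/4$. Hence $\Omega\cap\{D\le1/2\}$ has probability at least $1/2$. On $\Omega$ the function $D$ is Lipschitz with constant $12/(\delta\sqrt N)$, because $\sum_k|\Sigma_k|^2\le1$.

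By (B3), the set $\Omega\cap\{D\ge1\}$ has probability at most $e^{-c\delta^2N}$. If $c_0$ is small, these sets, taken over the whole net, do not cover $\Omega$. $\square$

### 3.4 Approximation on a slice of levels

We use the orthogonal spaces $W_j$ of piecewise polynomials from Appendix A and put $W_{\bar j}=W_{j_1}\otimes\dots\otimes W_{j_d}$. The *slice* with corner $\bar a$, side $t$ and height $M$ is

$$\mathcal J=\{\bar j:\ a_i\le j_i<a_i+t\text{ for all }i,\ |\bar j|_1=M\}.$$

Let $X(\mathcal J)=\bigoplus_{\bar j\in\mathcal J}W_{\bar j}$. For $f=\sum f_{\bar j}\in X(\mathcal J)$ let $[f]_\theta$ be the $\ell_\theta$-norm of $(\|f_{\bar j}\|_2)_{\bar j}$. Given subspaces $E^i_j\subset W_j$ and a set $\mathcal R\subset\mathcal J$, we put

$$\mathcal E=X(\mathcal R)+\sum_{\bar j\in\mathcal J}\sum_{i=1}^dW_{j_1}\otimes\dots\otimes E^i_{j_i}\otimes\dots\otimes W_{j_d}.\tag{3.9}$$

We treat two cases at once:

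$$(\theta,\alpha,\kappa)=\big(2,\tfrac12\lfloor\tfrac d2\rfloor,0\big)\qquad\text{and}\qquad(\theta,\alpha,\kappa)=\big(\infty,\tfrac d2,1\big).$$

In the first case $\mathcal R$ is always empty.

We begin with a special corner, chosen so that each direction is much larger than all the later ones together. Define $b_d,\dots,b_1$ recursively by $b_i=8d+4+2\sum_{l>i}b_l$.

**Proposition 3.7** *Let $t\ge t_0$, where $t_0\ge2$ is a large constant, and let $2^{-t}\le\delta\le1/2$. Let $\mathcal J$ be a slice with corner $t\bar b$ and side $t$. There are subspaces with $\dim E^i_j\le\delta\dim W_j$ and a set with $|\mathcal R|\le\delta|\mathcal J|$ such that*

$$\operatorname{dist}(f,\mathcal E)\le C\delta^{-d-\kappa}\log^d(1/\delta)\,t^\alpha\,[f]_\theta,\qquad f\in X(\mathcal J).$$

**Proof.** *Step 1. Preparations.* Write $X=X(\mathcal J)$ and $H_i=\bigoplus_{b_it\le j<(b_i+1)t}W_j$. Let $R=C_1\sqrt t$, with $C_1$ fixed in Substep 2.2, and put

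$$\mathcal N(f)=\sup_{T\in\mathcal T(R)}\langle f,T\rangle.$$

For $\theta=\infty$ choose $\mathcal R$ by Lemma 3.5. Every $f$ with $[f]_\theta\le1$ can then be changed on the blocks in $\mathcal R$ so that

$$\mathcal N(f)\le K_0:=C\delta^{-\kappa}t^\alpha.\tag{3.10}$$

For $\theta=2$ this is Proposition 3.4(i). For $\theta=\infty$ it follows from Proposition 3.4(ii), Lemma 3.5 and the Hahn–Banach theorem.

A *cell* is a product $Q=Q_1\times\dots\times Q_d$ of dyadic intervals with $|Q_i|=2^{-(b_i-1)t}$. Each basis function of $X$ is supported in one cell. Let $[h]_Q$ be the $\ell_\theta$-norm of the numbers $|Q|^{-1/2}\|h_{\bar j}|L_2(Q)\|$, $\bar j\in\mathcal J\setminus\mathcal R$. For a parameter $\lambda>0$ define the seminorm

$$\phi_Q(h)=\min_{h'\in X}\big(\|h-h'|L_\infty(Q)\|+\lambda[h']_Q\big).$$

Let $G^1,\dots,G^d$ be independent random operators. The operator $G^i$ acts in the $i$-th variable, on each $W_j\subset H_i$ by a Gaussian matrix as in Lemma 3.6. In the notation of Appendix A this means

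$$(G^iu)(x)=\Big\langle u,\sum_{I\ni x}\gamma^i_I(x)\Big\rangle,\qquad\gamma^i_I(x)=\frac1{\sqrt s}\sum_{e=1}^s\psi_e\Big(\frac{x-x_I}{|I|}\Big)g^i_{I,e}.$$

Here $I$ runs through the supporting intervals of the basis functions of $H_i$. The $g^i_{I,e}$ are independent standard Gaussian vectors in the space $W_j$ which belongs to $I$. Put $G=G^1\cdots G^d$.

*Step 2. The Gaussian estimate.* Let $0<\varepsilon\le1/2$, and suppose that the part of $f$ outside $\mathcal R$ has $[\cdot]_\theta$-norm at most one. We claim that

$$\mathbb E\max_Q\phi_Q(Gf)\le C\log^d(1/\varepsilon)\,\mathcal N(f)+C\lambda\varepsilon^{1/4}.\tag{3.11}$$

*Substep 2.1. A stopping time.* In direction $i$ place $s$ equidistant interior points in each dyadic interval of length $2^{-(b_i+1)t}$. We call these intervals *finest*. Let $Z$ be the product of the $d$ grids. For $h\in X$ we have $\|h|L_\infty(Q)\|\le C\max_{Z\cap Q}|h|$.

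By duality there are a cell $Q$ and a signed measure $\mu$ on $Z\cap Q$ with total variation at most $C$ such that

$$\max_{Q'}\phi_{Q'}(Gf)=\int Gf\,d\mu,\qquad\Big|\int h\,d\mu\Big|\le\lambda[h]_Q\quad\text{for }h\in X.\tag{3.12}$$

We choose them measurably as functions of $G$. Let $\pi$ be a probability measure on $Z\cap Q$ with $|\mu|\le C\pi$, and let $\pi_i$ be its marginals.

A dyadic interval $I\subset Q_i$, not shorter than the finest ones, is called *heavy* if $\pi_i(I)>\varepsilon^{-1}|I|/|Q_i|$. The union of the heavy intervals has measure at most $\varepsilon|Q_i|$. For $x\in Q_i$ let $I_i^*(x)$ be the maximal heavy interval containing $x$, or the finest interval containing $x$ if there is none. These intervals partition $Q_i$ and satisfy

$$\pi_i(I_i^*)\le2\varepsilon^{-1}|I_i^*|/|Q_i|.\tag{3.13}$$

Delete from $Gf$ every basis function which, in some direction, is supported in a heavy interval. Call the result $\tilde h$. For $x\in Q$ we have

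$$\tilde h(x)=\langle f,\xi^1\otimes\dots\otimes\xi^d\rangle,\qquad\xi^i=\sum_{I\supsetneq I_i^*(x_i)}\gamma^i_I(x_i).$$

By (3.12),

$$\max_{Q'}\phi_{Q'}(Gf)\le C\int|\tilde h|\,d\pi+\lambda[Gf-\tilde h]_Q.\tag{3.14}$$

*Substep 2.2. The first term.* Given $G$, choose $x$ at random according to $\pi$. For $v\in H_i$ and $y\in[0,1)$ put

$$S_v(y)=\max_k\Big|\sum_{I\ni y,\ |I|\ge2^{-k}}\langle v,\gamma^i_I(y)\rangle\Big|+\Big(\sum_{I\ni y}\sum_e\langle v,g^i_{I,e}\rangle^2\Big)^{1/2}.$$

Let $y\in I_i^*=I_i^*(x_i)$ and $I\supsetneq I_i^*$. Then $x_i$ and $y$ lie in the same half of $I$, so the corresponding values of $\psi_e$ differ by at most $C|I_i^*|/|I|$. Hence $|\langle v,\xi^i\rangle|\le CS_v(y)$. With (3.13) we obtain

$$\mathbb Ee^{|\langle v,\xi^i\rangle|}\le\frac2\varepsilon\,\mathbb E\max_{Q_i}\frac1{|Q_i|}\int_{Q_i}e^{CS_v(y)}\,dy.$$

For fixed $y$, Doob's inequality gives $\mathbb ES_v(y)\le C|v|$. Moreover $S_v(y)$ is a $C|v|$-Lipschitz function of the Gaussian vectors. By (B3), for each fixed $q$ the $L_q$-norm of $e^{CS_v(y)}$ is at most $C_qe^{C_q|v|^2}$.

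The average over a fixed $Q_i$ is a mean of $2^{t-1}$ independent variables, one for each largest supporting interval $I\subset Q_i$. There are at most $2^{b_1t}$ intervals $Q_i$. So (B7) yields

$$\mathbb Ee^{|\langle v,\xi^i\rangle|}\le C\varepsilon^{-1}e^{C|v|^2}.$$

By Jensen's inequality, $\xi^i/L$ is subgaussian for $L=C\log(1/\varepsilon)$.

Let $J$ consist of $x$, the intervals $I_i^*(x_i)$ and the sign of $\tilde h(x)$, and absorb this sign into $\xi^1$. The index $J$ takes at most $e^{Ct}$ values, with $C$ independent of $\varepsilon$. This fixes $C_1$. For each fixed value of $J$, the formulas defining the $\xi^i/L$ give independent Gaussian vectors with covariance at most the identity. Therefore

$$\mathbb E\int|\tilde h|\,d\pi\le L^d\mathcal N(f).$$

*Substep 2.3. The second term.* Let $f_{\bar j}\ne0$. Up to the factor $\|f_{\bar j}\|_2(\dim W_{\bar j})^{-1/2}$, the coefficients of $(Gf)_{\bar j}$ are the variables

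$$\zeta=\Big\langle\frac{f_{\bar j}}{\|f_{\bar j}\|_2},\ \bigotimes_ig^i_{I_i,e_i}\Big\rangle.$$

Each of their moments is bounded by (B4). Let $A_{Q,\bar j}$ be the average of $\zeta^4$ over the basis functions of $W_{\bar j}$ supported in $Q$. At most a fraction $d\varepsilon$ of them was deleted. The Cauchy–Schwarz inequality gives

$$[Gf-\tilde h]_Q\le(d\varepsilon)^{1/4}\max_{Q',\bar j}A_{Q',\bar j}^{1/4}.$$

Each $A_{Q',\bar j}$ is an average over a product of $d$ sets with at least $2^{t-1}$ elements. It is thus a convex combination of means over $2^{t-1}$ tuples with distinct entries in every coordinate. Such tuples give independent variables. By (B7) the maximum of the $A_{Q',\bar j}$ has bounded expectation. Together with (3.14) this proves (3.11).

*Step 3. Removing the Gaussian operators.* Put $\Phi_0(h)=\mathbb E\max_Q\phi_Q(Gh)$ and

$$\Phi_i(h)=\max_{Q_1,\dots,Q_{i-1}}\ \mathbb E\max_{Q_i,\dots,Q_d}\phi_Q(G^{i+1}\cdots G^dh),\qquad1\le i\le d.$$

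For fixed $Q_1,\dots,Q_{i-1}$ the expectation is a seminorm of the restriction of $h$ to $Q_1\times\dots\times Q_{i-1}\times[0,1)^{d-i+1}$. Up to translation this seminorm is the same for all $Q_1,\dots,Q_{i-1}$.

Sort the restriction by the level $j=j_i$. It becomes a tuple of at most $t$ matrices, with $N_j=\dim W_j\ge2^{b_it-1}$ rows and

$$\nu_j\le(st)^d\,2^{2td}\prod_{l>i}2^{(b_l+1)t}\le2^{(4d+\sum_{l>i}b_l)t}$$

columns. By the definition of $b_i$ we have $\sum_j\nu_j^2\le t2^{(b_i-4)t}\le c_0\delta^2\min_jN_j$ for $t\ge t_0$. So Lemma 3.6 applies and provides the spaces $E^i_j$.

Use that lemma on each restriction separately, and then move the maximum over $Q_{i-1}$, if present, inside the expectation. For every $h\in X$ we get $h'\in h+\mathcal E$ with $\Phi_i(h')\le C\delta^{-1}\Phi_{i-1}(h)$. After $d$ steps we arrive at $h\in f+\mathcal E$ with

$$\max_Q\phi_Q(h)\le C\delta^{-d}\Phi_0(f).$$

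*Step 4. Conclusion.* Before Step 3 is carried out, fix $\varepsilon=c\delta^{4d}$ with a small constant $c$, and $\lambda=\varepsilon^{-1/4}\log^d(1/\varepsilon)K_0$. Let $[f]_\theta\le1$. By (3.10), (3.11) and Step 3 there is $h\in f+\mathcal E$ with

$$\max_Q\phi_Q(h)\le K_1:=C\delta^{-d}\log^d(1/\varepsilon)K_0\le\lambda/2.$$

Decompose $h$ cell by cell according to the definition of $\phi_Q$, and discard the blocks in $\mathcal R$ from the second part. This shows $f\in h_1+h_2+\mathcal E$ with $\|h_1\|_\infty\le K_1$ and $[h_2]_\theta\le1/2$. Repeating the argument with $h_2$, and so on, we obtain $\operatorname{dist}(f,\mathcal E)\le2K_1$. $\square$

Next we pass to general corners. It is essential that the univariate subspaces do not depend on the corner.

**Proposition 3.8** *Let $\rho>3d/2+\kappa$, $t,M\in\mathbb N$ and $0<\delta\le1$. There are subspaces $E^i_j\subset W_j$, $j\in\mathbb N_0$, with $\dim E^i_j\le\delta2^j$ and the following property. Let $\mathcal J$ be a slice with side $t$, height $M$ and corner $\bar a\in t\mathbb N_0^d$, where $t=1$ or $\min_ia_i\ge b_1t$. Then there is $\mathcal R\subset\mathcal J$ with $|\mathcal R|\le\delta|\mathcal J|$ such that*

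$$\operatorname{dist}(f,\mathcal E)\le C_\rho\,\delta^{-\rho}t^\alpha[f]_\theta,\qquad f\in X(\mathcal J).$$

**Proof.** Put $\delta'=\delta/((d+1)s)$.

*Step 1. A transfer principle.* Suppose that $\operatorname{dist}(f,\mathcal E_0)\le K[f]_\theta$ on a space $X_0=X(\mathcal J_0)$. Divide $[0,1)^d$ into $n_1\times\dots\times n_d$ equal boxes and put a rescaled copy of $X_0$ on each. This gives the space $\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_d}\otimes X_0$.

Let $Y_i\subset\mathbb R^{n_i}$ be the subspace of codimension at most $\delta'n_i$ from (B1). Approximate by the copies of $\mathcal E_0$ together with the $d$ spaces in which the factor $\mathbb R^{n_i}$ is replaced by $Y_i^\perp$. We claim that the estimate persists with $K$ replaced by $A^dK$, where $A=C(\log(e/\delta')/\delta')^{1/2}$.

Let $\mu$ with $\|\mu\|_1\le1$ annihilate these spaces. Let $T_{\bar\nu}\in X_0$ be the orthogonal projection of its rescaled restriction to the box $\bar\nu$. By assumption the average of $[T_{\bar\nu}]_{\theta'}$ is at most $K$, where $\theta'$ is the conjugate exponent. Moreover $(T_{\bar\nu})_{\bar\nu}\in Y_1\otimes\dots\otimes Y_d\otimes X_0$.

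Testing with a Gaussian vector extends (B1) to values in a Euclidean space. Applying this in one direction after the other, as in [6], we get

$$\big(\operatorname{avg}\|T_{\bar\nu}\|_2^2\big)^{1/2}\le A^d\operatorname{avg}\|T_{\bar\nu}\|_2.$$

The same holds for each block separately. In both cases the projection of $\mu$ has $[\cdot]_{\theta'}$-norm at most $A^dK$, and (3.1) proves the claim.

*Step 2.* Let $t<t_0$ or $\delta'<2^{-t}$. Each $W_j$ consists of rescaled copies of $W_{\min(j,1)}$. Apply Step 1 to each single block, with $\mathcal E_0=\{0\}$ and $K=C$. A slice has at most $t^d\le C\log^d(e/\delta)$ blocks, so the assertion holds with $\mathcal R=\emptyset$.

*Step 3.* In the remaining case apply Step 1 with $n_i=2^{a_i-b_it}$ to the slice $\mathcal J_0=\mathcal J-\bar a+t\bar b$, using Proposition 3.7 with $\delta'$. The height of $\mathcal J_0$ is congruent to $M$ modulo $t$, so at most $d$ nonempty slices $\mathcal J_0$ occur. Also $a_i=t\lfloor j/t\rfloor$ is determined by the level $j=j_i$.

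Hence at most $d+1$ subspaces of $W_j$ are used in direction $i$, each of dimension at most $\delta's2^j$. Let $E^i_j$ be their sum. $\square$

### 3.5 Estimates from above

**Proof of Theorem 2.5 and of the estimate from above in Theorem 2.2.** By the embeddings in Appendix A it suffices to treat $S^r_{2,\theta}B$. For each large $n$ we construct a space of dimension at most $C2^nn^{d-1}$ with worst-case error at most $C2^{-rn}n^\alpha$. It will be a Smolyak space if $\theta=2$. Choosing $n$ with $2^nn^{d-1}\asymp m$ then gives both assertions.

*Step 1. The chains.* Since $r>3d/2+\kappa$, we can fix $\rho>3d/2+\kappa$ and $\gamma>0$ with $(1+\gamma)\rho<r$ and $\gamma\rho\le1/4$.

For $\bar j\in\mathbb N_0^d$ let $t(\bar j)$ be the largest of the numbers $1,2,4,\dots$ which does not exceed $\min(n,j_1/b_1,\dots,j_d/b_1)$. If there is none, put $t(\bar j)=1$. The set $\mathcal B_t=\{\bar j:t(\bar j)=t\}$ is a union of slices of side $t$ which are admissible in Proposition 3.8. Below, $t$ runs through the powers of two up to $n$. Put

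$$n_t=n+\lfloor\tfrac12\log_2(n/t)\rfloor,\qquad\delta_{t,l}=2^{-(1+\gamma)l}(t/n)^\gamma,\quad l\in\mathbb N.$$

Let $E^i_j(t,l)$ be the spaces of Proposition 3.8 for $M=n_t+l$ and $\delta=\delta_{t,l}$. The chains

$$F^i_k=\sum_{j\le k}W_j+\sum_{t,l}\ \sum_{j\le k+l}E^i_j(t,l)$$

satisfy $\dim F^i_k\le s2^k+\sum_{t,l}\delta_{t,l}2^{k+l+1}\le C2^k$.

*Step 2. The space.* Let $q(k)=k+\lfloor\frac12\log_2(k+1)\rfloor$ and $n'=\lceil n+\frac d2\log_2n+C_3\rceil$, with a large constant $C_3$. Put

$$\mathcal V=\sum_{q(k_1)+\dots+q(k_d)\le n'}F^1_{k_1}\otimes\dots\otimes F^d_{k_d}.$$

This is the Smolyak space of level $n'$ for the chains $V^i_\ell=F^i_{\max\{k:\,q(k)\le\ell\}}$. Since $q$ is injective and $2^k\le C2^{q(k)}(q(k)+1)^{-1/2}$, we have

$$\dim\mathcal V\le C\sum_{|\bar\ell|_1\le n'}2^{|\bar\ell|_1}\prod_i(\ell_i+1)^{-1/2}\le C2^{n'}(n')^{d/2-1}\le C2^nn^{d-1}.$$

Let $\bar j\in\mathcal B_t$, $0\le k_i\le j_i$ and $|\bar k|_1\le n_t$. Then $\max_ik_i\le2n$ and $\min_ik_i\le Ct$, and therefore $\sum_iq(k_i)\le n'$.

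Consequently $W_{\bar j}\subset\mathcal V$ if $|\bar j|_1\le n_t$. If $|\bar j|_1=n_t+l$, then $E^i_{j_i}(t,l)$ is trivial for $j_i<l$ and is contained in $F^i_{j_i-l}$ otherwise. So $\mathcal V$ contains the double sum in (3.9) for every slice in $\mathcal B_t$ of height $n_t+l$.

If $\theta=\infty$, we add to $\mathcal V$ the spaces $\bigotimes_iF^i_{j_i}$ for all $\bar j$ in the sets $\mathcal R$ of these slices. The set $\mathcal B_t$ has at most $Ctn^{d-2}l^{d-1}$ elements of height $n_t+l$. So the dimension grows by at most

$$C\sum_{t,l}\delta_{t,l}\,tn^{d-2}l^{d-1}\,2^{n_t+l}\le C2^nn^{d-1}\sum_{t,l}(t/n)^{1/2}l^{d-1}2^{-\gamma l}\le C2^nn^{d-1}.$$

The result is a sparse tensor product space. In both cases $\mathcal V$ now contains all the spaces $\mathcal E$ in question.

*Step 3. The error.* Let $\|f|S^r_{2,\theta}B\|\le1$. There are at most $C(nl/t)^{d-1}$ nonempty slices of height $n_t+l$ in $\mathcal B_t$. By (A.2) the part of $f$ on each of them has $[\cdot]_\theta$-norm at most $C2^{-r(n_t+l)}$. Proposition 3.8 gives

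$$\begin{aligned}\operatorname{dist}(f,\mathcal V)&\le C\sum_{t,l}(nl/t)^{d-1}\,\delta_{t,l}^{-\rho}\,t^\alpha\,2^{-r(n_t+l)}\\&\le C2^{-rn}n^\alpha\sum_t(t/n)^{\alpha+r/2-d+1-\gamma\rho}\sum_ll^{d-1}2^{-(r-(1+\gamma)\rho)l}.\end{aligned}$$

Since $\alpha\ge(d-1)/4$ and $r>3d/2$, the exponent of $t/n$ is at least $1/2$. Both sums are bounded, and the proof is complete. $\square$

## A Appendix – Function spaces

We refer to [14, Chapt. 3] and [4, Sect. 3] for periodic function spaces. For $1<p<\infty$ the space $S^r_pH(\mathbb T^d)$ carries the cross-norm

$$\|f|S^r_pH\|=\Big\|\sum_{\bar k\in\mathbb Z^d}\prod_{i=1}^d(1+k_i^2)^{r/2}\,\hat f(\bar k)\,e^{2\pi i\bar k\cdot x}\Big\|_p.$$

Let $f^{\bar\ell}$, $\bar\ell\in\mathbb N_0^d$, be the blocks of $f$ with respect to a smooth dyadic decomposition of unity of tensor product type. The norm of $S^r_{p,\theta}B(\mathbb T^d)$ is the $\ell_\theta$-norm of $(2^{r|\bar\ell|_1}\|f^{\bar\ell}\|_p)_{\bar\ell}$. For $2\le p<\infty$ the Littlewood–Paley theorem gives

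$$S^r_{p,2}B\hookrightarrow S^r_pH\hookrightarrow S^r_2H=S^r_{2,2}B.\tag{A.1}$$

Also $S^r_{p,\infty}B\hookrightarrow S^r_{2,\infty}B$ for $2\le p\le\infty$.

Fix an integer $s>r$. Let $P_j$ be the orthogonal projection onto the functions which are polynomials of degree less than $s$ on each dyadic interval of length $2^{-j}$. Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$, and let $W_j$ be the range of $\Delta_j$.

Let $\psi_1,\dots,\psi_s$ be an orthonormal basis of $W_1$, extended by zero outside $[0,1)$. For $j\ge1$ the functions $|I|^{-1/2}\psi_e((x-x_I)/|I|)$ form an orthonormal basis of $W_j$. Here $I$ runs through the dyadic intervals of length $2^{1-j}$, and $x_I$ is the left endpoint of $I$. In particular $\dim W_j=s2^{j-1}$.

By Taylor's formula and Bernstein's inequality, $\Delta_j$ has $L_2$-norm at most $C2^{-s(j-\ell)_+}$ on trigonometric polynomials of degree $O(2^\ell)$. Norms of tensor products of Hilbert space operators multiply. So $f_{\bar j}=(\Delta_{j_1}\otimes\dots\otimes\Delta_{j_d})f$ satisfies

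$$\|f_{\bar j}\|_2\le C\sum_{\bar\ell}\prod_i2^{-s(j_i-\ell_i)_+}\|f^{\bar\ell}\|_2.$$

Since $0<r<s$, Young's inequality yields

$$\big\|(2^{r|\bar j|_1}\|f_{\bar j}\|_2)_{\bar j}\,\big|\,\ell_\theta\big\|\le C\|f|S^r_{2,\theta}B\|.\tag{A.2}$$

Finally $\|f_{\bar j}\|_\infty\le C2^{|\bar j|_1/2}\|f_{\bar j}\|_2$, so $\sum_{\bar j}f_{\bar j}$ converges to $f$ in $L_\infty$ if $r>1/2$.

## B Appendix – Tools from geometry and probability

For (B2)–(B5) we refer to [11] and [19].

**(B1)** (Kashin [7], Garnaev and Gluskin [5]) For $0<\delta\le1$ and $n\in\mathbb N$ there is a subspace $Y\subset\mathbb R^n$ of codimension at most $\delta n$ such that

$$\Big(\frac1n\sum_\nu y_\nu^2\Big)^{1/2}\le C\Big(\frac{\log(e/\delta)}\delta\Big)^{1/2}\frac1n\sum_\nu|y_\nu|,\qquad y\in Y.$$

**(B2)** (Sudakov–Fernique) If two centred Gaussian processes satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\sup_aX_a\le\mathbb E\sup_aY_a$.

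**(B3)** (Gaussian concentration) If a set has standard Gaussian measure at least $1/2$, the points at distance at least $u>0$ from it have measure at most $e^{-u^2/2}$. A $1$-Lipschitz function $F$ satisfies $\mathbb Ee^{u(F-\mathbb EF)}\le e^{u^2/2}$. A standard Gaussian $m\times N$ matrix satisfies $\mathbb P(\|A\|>\sqrt m+\sqrt N+u)\le e^{-u^2/2}$.

**(B4)** On polynomials of degree at most $d$ in Gaussian variables all $L_q$-norms, $1\le q<\infty$, are equivalent to the $L_2$-norm. The constants depend only on $d$ and $q$.

**(B5)** (Contraction principle) Let $\sigma_j$ be independent random signs and $g_j$ independent standard Gaussian variables. Let $\varphi_j$ be $1$-Lipschitz functions with $\varphi_j(0)=0$. Then, with suprema over any bounded set of vectors $y$,

$$\mathbb E\sup_y\sum_j\sigma_j\varphi_j(y_j)\le\sqrt{\pi/2}\ \mathbb E\sup_y\sum_jg_jy_j.$$

**(B6)** (Araki and Yamagami [2]) Matrices of the same size satisfy $|(PP^*)^{1/2}-(P'P'^*)^{1/2}|\le\sqrt2\,|P-P'|$.

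**(B7)** Let $q\ge2$ and $N\le K^{q/2}$. Suppose that each of $Y_1,\dots,Y_N$ is a convex combination of arithmetic means of $K$ independent variables with $L_q$-norm at most $A$. Then $\mathbb E\max_\nu|Y_\nu|\le C_qA$. Indeed, the Marcinkiewicz–Zygmund inequality gives $\|Y_\nu-\mathbb EY_\nu\|_q\le C_qAK^{-1/2}$, and passing to the maximum costs a factor $N^{1/q}$.

**(B8)** (Kővári, Sós and Turán [8]) A bipartite graph with $N$ vertices on each side and at least $N^2/2$ edges contains a complete bipartite graph with $\lfloor c\log N\rfloor$ vertices on each side.
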